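\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fb}{\overline F}
\newcommand{\hp}{\widehat\psi}
\newcommand{\dd}{\,\mathrm d}

\title{Immunity to one optional observation\\ costs $\sqrt[3]{n}/2$ observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a sequence of tests $k$-immune if it keeps its level $\alpha$ when an
experimenter, having planned any number $n$ of observations, may add up to $k$
more in search of a rejection. By a formula of Mattner, immunizing the usual
tests by lowering their nominal level wastes a number of observations of order
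$\sqrt{kn}$. We show that the least possible waste is of order $(k^2n)^{1/3}$.
Against an alternative at standardized distance $\theta$ it is asymptotically
$(3k/(4\theta))^{2/3}$, for every $\alpha$. Only third moments are assumed,
and lattice cases are included.

The optimum is attained by tests with hysteresis. For these we prove an exact
Neyman--Pearson lemma: given bounds on the sizes and on the probabilities of
switching from acceptance to rejection, one such sequence is most powerful at
all sample sizes simultaneously.
\end{abstract}

\section{Main results and examples}

\subsection{Introduction and main results}

Consider a testing problem with i.i.d.\ observations $X_1,X_2,\ldots$ and a
sequence $\psi=(\psi_m)$ prescribing one test for each sample size. An
experimenter who has planned $n$ observations, and who takes up to $k$ more
until a rejection appears, rejects a true hypothesis with probability
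\[
 \alpha_{n,k}:=\P\Big(\max_{m=n}^{n+k}\psi_m=1\Big).
\]
Mattner \cite{Mattner} computed the inflation
$\rho_{n,k}:=\alpha_{n,k}/\alpha-1$ for a large class of tests of size
$\alpha$. Let $\Phi$ and $\phi$ be the standard normal distribution function
and density, and let $z:=\Phi^{-1}(1-\alpha)$. For the Gauss test his result is
\begin{equation}\label{Mat}
 \rho_{n,k}\sim\frac{h(\alpha)}{\sqrt n}\sum_{j=1}^k\frac1{\sqrt j}
 \quad\Big(\frac kn\to0\Big),
 \qquad h(\alpha):=\frac{\phi(z)}{\alpha\sqrt{2\pi}} .
\end{equation}

What does it cost to remove this inflation? The reader of a report sees the
final sample size but not the planned one, so a remedy has to work for every
$n$. Accordingly, we call $\psi$ \emph{$k$-immune} if
\[
 \alpha_{n,k}\le\alpha\qquad\text{for all }n\in\N .
\]
The obvious remedy is to lower the nominal level. The Gauss test has power
$\Phi(\theta\sqrt n-z)$ against a shift of $\theta$ standard deviations. Raising
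$z$ by the amount that \eqref{Mat} requires therefore has, to first order, the
same effect on the power as discarding
\begin{equation}\label{naive}
 \frac1\theta\sqrt{\frac2\pi}\,\sum_{j=1}^k\frac1{\sqrt j}
\end{equation}
observations. At the relevant sample sizes, where $\theta\sqrt n$ is of order
one, this is of order $\sqrt{kn}$. Theorem~\ref{T1} shows that one can do
better by an order of magnitude, and it gives the best constant.

Let the hypothesis $P$ and the alternative $Q$ be distinct, mutually absolutely
continuous laws with
\begin{equation}\label{model}
 \log\frac{\mathrm dQ}{\mathrm dP}=\theta f-\kappa,\quad
 \int f\dd P=0,\quad \int f^2\dd P=1,\quad \int|f|^3\dd(P+Q)\le B ,
\end{equation}
where $\theta>0$ and $\kappa\in\R$. Thus $\theta$ is the standard deviation of
the log likelihood ratio under $P$, and only the last condition is a
restriction. We write $\P$ (with expectation $\E$) and $\Q$ for probabilities
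under the hypothesis and the alternative, and put
\[
 Y_i:=f(X_i),\qquad S_n:=Y_1+\dots+Y_n,\qquad \Fb_n(x):=\P(S_n>x).
\]
To allow randomization, let $V_1,V_2,\ldots$ be independent, uniform on
$[0,1]$, and independent of the observations. A test $\psi_n$ is any
measurable $\{0,1\}$-valued function of $X_1,\ldots,X_n,V_1,\ldots,V_n$. The
$p$-value
\[
 p_n:=(1-V_n)\,\Fb_n(S_n)+V_n\,\Fb_n(S_n-)
\]
is uniform under $\P$, and $\psi_n^*:=\one\{p_n\le\alpha\}$ is a most powerful
test of level $\alpha$. Let $\beta_n$ be its power, with $\beta_0:=\alpha$. In
the spirit of Hodges and Lehmann \cite{HL}, we measure the number of
observations wasted by $\psi_n$ by the \emph{deficiency}
\[
 d_n(\psi):=\min\big\{d\in\{0,\ldots,n\}:\ \Q(\psi_n=1)\ge\beta_{n-d}\big\},
 \qquad\min\emptyset:=\infty .
\]
Finally, a \emph{hysteresis sequence} is a sequence $\hp$ of the form
\begin{equation}\label{hyst}
 \hp_n=\begin{cases}1&\text{if }p_n\le a_n,\\
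 \hp_{n-1}&\text{if }a_n<p_n\le b_n,\\ 0&\text{if }p_n>b_n,\end{cases}
\end{equation}
with $\hp_0:=0$ and constants $0\le a_n\le b_n\le1$. In a borderline case it
repeats its previous decision.

In what follows $\alpha\in{]0,1[}$ and $B<\infty$ are fixed. Everything else
may vary, and all $o(1)$ terms are uniform in the pairs $(P,Q)$ satisfying
\eqref{model} and in the sequences $\psi$.

\begin{thm}\label{T1}
For $k\in\N$ let
\[
 D:=\Big(\frac{3k}{4\theta}\Big)^{2/3}.
\]
\textup{(a)} There is a $k$-immune hysteresis sequence $\hp$, depending only
on $P,Q,\alpha,k$, with
\[
 d_n(\hp)\le(1+o(1))\,D\qquad\Big(k\theta^2\to0,\ \frac nD\to\infty\Big).
\]
\textup{(b)} Every $k$-immune sequence $\psi$ satisfies
\[
 \max_{m=n}^{n+\ell}d_m(\psi)\ge(1-o(1))\,D
 \qquad\Big(k\theta^2\to0,\ \frac nD\to\infty,\ \frac\ell D\to\infty\Big).
\]
\end{thm}

The maximum in (b) is needed, since one can use $\psi_n^*$ at a single sample
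size $n$ and never reject at any other.

If $\theta=\delta/\sqrt n$ with $\delta>0$ fixed, then
$\beta_n\to\Phi(\delta-z)$, each of the conditions $k\theta^2\to0$ and
$n/D\to\infty$ means $k/n\to0$, and
\[
 D=\Big(\frac3{4\delta}\Big)^{2/3}(k^2n)^{1/3}.
\]
For $\alpha=0.05$ and $k=1$ we get the following rounded values, of which the
title is a rough summary.
\[
\begin{array}{|l||c|c|c|c|c|}\hline
\text{power}&0.5&0.7&0.8&0.9&0.95\\\hline
\text{least cost $D$, divided by }\sqrt[3]n&0.59&0.49&0.45&0.40&0.37\\\hline
\text{cost \eqref{naive}, divided by }\sqrt n&0.49&0.37&0.32&0.27&0.24\\\hline
\end{array}
\]

One may instead wish to keep the size equal to $\alpha$ and merely reduce the
inflation. Dividing the value $h(\alpha)/\sqrt n$ in \eqref{Mat} by a large
factor $\lambda$ turns out to cost $\pi\lambda^2/24$ observations.

\begin{thm}\label{T2}
For $\lambda>0$ let $D:=\pi\lambda^2/24$, and consider the condition
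\begin{equation}\label{damp}
 \P(\psi_n=1)=\alpha\quad\text{and}\quad
 \rho_{n,k}\le\frac{k\,h(\alpha)}{\lambda\sqrt n}\qquad\text{for all }n\in\N .
\end{equation}
\textup{(a)} There is a hysteresis sequence $\hp$ satisfying \eqref{damp} for
all $k$, with
\[
 d_n(\hp)\le(1+o(1))\,D
 \qquad\Big(\lambda\to\infty,\ \lambda\theta\to0,\ \frac nD\to\infty\Big).
\]
\textup{(b)} If $\psi$ satisfies \eqref{damp} for one $k\in\N$, then
\[
 \max_{m=n}^{n+\ell}d_m(\psi)\ge(1-o(1))\,D
 \qquad\Big(\frac kD\to0,\ \lambda\theta\to0,\ \frac nD\to\infty,\
 \frac\ell D\to\infty\Big).
\]
\end{thm}

The sequences in both theorems are supplied by the following finite sample
result, which does not use the moment conditions in \eqref{model}.

\begin{thm}\label{T3}
Let $\alpha_n\in[0,1]$ and $\epsilon_n\ge0$ for $n\in\N$. Among all sequences
$\psi$ with
\begin{equation}\label{constr}
 \P(\psi_n=1)\le\alpha_n,\qquad\P(\psi_n<\psi_{n+1})\le\epsilon_n
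 \qquad(n\in\N)
\end{equation}
there is a hysteresis sequence $\hp$ which maximizes $\E\,\psi_n\,g(S_n)$
simultaneously for all $n$ and all nondecreasing $g\ge0$. In particular, it is
most powerful at every sample size. The functions
$G_n(x):=\P(\hp_n=1,\,S_n>x)$ are given by $G_1=\alpha_1\wedge\Fb_1$ and
\begin{equation}\label{rec}
 G_{n+1}(x)=\min\big\{\alpha_{n+1},\ \Fb_{n+1}(x),\
 \E\,G_n(x-Y_1)+\epsilon_n\big\}.
\end{equation}
\end{thm}

If $\psi$ is $1$-immune, we may take $\alpha_n:=\P(\psi_n=1)$ and
$\epsilon_n:=\alpha-\alpha_n$. So for every $1$-immune sequence there is a
$1$-immune hysteresis sequence that is at least as powerful at each sample
size.

The theorems are proved in Subsections \ref{P1}, \ref{P2} and \ref{P3}.

\subsection{Various remarks}

The constants can be guessed as follows; the proofs do not use this heuristic.
Treat $S_n$ as a Brownian motion with density $q=\phi(z)/\sqrt n$ near the
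critical value $c$, and switch at $c\pm w$. The conditional probability of
rejection given $S_n$ then rises linearly across the band. This acts like an
added uniform noise of variance $w^2/3$ and costs that many observations.
Switches to rejection occur at rate $q/(4w)$. Paying for $k$ steps of them
means raising the band by $k/(4w)$, which costs $k/(2\theta w)$ observations.
The sum of the two costs is least for $w^3=3k/(4\theta)$, where it equals
$w^2$.

Lowering the nominal level is the classical correction for repeated
significance tests, see Armitage, McPherson and Rowe \cite{AMR} and Pocock
\cite{Pocock}. There the schedule of looks is known. For one known horizon,
Koning and van Meer \cite{KvM} and Holmes and Walker \cite{HW} make a fixed
sample test valid under optional stopping without loss of power at that
horizon. Here we ask for nearly optimal power at all large sample sizes.
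Validity under unlimited optional stopping, which corresponds to $k=\infty$,
costs an iterated logarithm factor in the sample size as $\theta\to0$, see
Farrell \cite{Farrell}, Robbins \cite{Robbins}, and Howard, Ramdas, McAuliffe
and Sekhon \cite{HRMS}. We know of no earlier optimality result for immunity
with finite $k$.

Hysteresis is familiar from problems with switching costs. Bands whose width
is a cube root of the cost appear in Dixit \cite{Dixit}, and Zhitlukhin
\cite{Zh} solves a Bayesian sequential testing problem in which the decision
may be changed for a fee. The ordering by tail masses in the proof of
Theorem~\ref{T3} is akin to the one used by De Masi and Ferrari \cite{DF} for
two species of random walkers whose extreme members change type. The proof of
Lemma~\ref{Lvar} adapts a standard argument for the first level Fourier weight
of Boolean functions, see \cite[Section 5.4]{OD}.

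Immunity presupposes that the planned $n$ does not depend on the data, and
that the observations are reported in their true order. Example~\ref{ExG}
shows that the order has to be used. We have not determined the least cost when
$k$ is proportional to $n$, or in the presence of nuisance parameters.

\subsection{Examples}

\subsubsection{The Gauss test}\label{ExG}

Let $P=\mathrm N_{0,1}$ and $Q=\mathrm N_{\theta,1}$, so that $f(x)=x$, and
let $\theta=\delta/\sqrt n$. Then no $1$-immune sequence of tests symmetric in
the observations has $d_n(\psi)=o(\sqrt n)$.

Indeed, put $s_n:=\alpha-\P(\psi_n=1)\ge0$, let $L_n$ be the likelihood ratio,
and let $L:=\exp(\delta z-\delta^2/2)$ be its critical value. Such a sequence
would satisfy
\[
 \E\,|\psi_n-\psi_n^*|\,|L_n-L|+Ls_n=\beta_n-\Q(\psi_n=1)=o(1/\sqrt n).
\]
As $L_n$ has a fixed continuous law, $s_n=o(1/\sqrt n)$ and
$\psi_n-\psi_n^*\to0$ in probability. By the bivariate central limit theorem,
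$\E\,\psi_n\sum_{i=1}^n\operatorname{sgn}X_i\sim\phi(z)\sqrt{2n/\pi}$. By
symmetry and immunity, however, this expectation equals
\[
 n\,\E(\psi_n-\psi_{n-1})\operatorname{sgn}X_n
 \le n\,\P(\psi_n\ne\psi_{n-1})\le n(s_{n-1}+s_n)=o(\sqrt n).
\]

\subsubsection{Exponential families and the binomial test}

Keep $P$ and $f$ fixed, with $f$ having a finite moment generating function
near zero, and let $\theta$ vary. Then \eqref{model} holds with one $B$ for all
small $\theta$. This covers the binomial and Poisson tests, which as lattice
cases lie outside the scope of \cite{Mattner}. The sequence in
Theorem~\ref{T3} is uniformly most powerful against all $\theta>0$. The tests
\eqref{hyst} are nondecreasing in each $Y_i$, so their immunity extends to the
composite hypothesis $\theta\le0$.

The sequence in Theorem~\ref{T1}(a) depends on $\theta$ only through the number
$w$ in \eqref{choice} below. For fixed $k$ and $\delta$, replace $w$ there by
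$w_m:=(3k\sqrt m/(4\delta))^{1/3}$. This gives a single $k$-immune sequence.
Against $\theta=\delta'/\sqrt n$, Lemmas \ref{Lgain} and \ref{Lup} with $w=w_n$
yield
\[
 d_n(\hp)\le(1+o(1))\Big(\frac13+\frac{2\delta}{3\delta'}\Big)w_n^2
 \qquad(n\to\infty).
\]
The leading term equals the optimal $D$ for $\delta'=\delta$, and exceeds it by
less than $6$ per cent for $\delta/2\le\delta'\le2\delta$.

\subsubsection{Location families}

Let $P$ have a Lebesgue density with a Lipschitz logarithm, as the Cauchy,
logistic and Laplace laws do, and let $Q$ be its shift by $t>0$. The log
likelihood ratio is $O(t)$ uniformly. By dominated convergence,
$\theta\sim t\sqrt I$ for $t\to0$, where $I$ is the Fisher information. Hence
$f$ is uniformly bounded for small $t$, and immunity costs asymptotically
$(9k^2/(16It^2))^{1/3}$ observations.

\subsubsection{The $t$-test}

The optimality proof for Theorem~\ref{T3} uses only that the conditional
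probability of $S_{n+1}>x$, given the information available to $\psi_n$, is a
nondecreasing function of $S_n$. For centred normal observations and scale
invariant tests, this holds with
$U_n:=\sum_{i\le n}X_i/(\sum_{i\le n}X_i^2)^{1/2}$ in place of $S_n$, because
\[
 U_{n+1}=\frac{U_n+W}{\sqrt{1+W^2}},\qquad
 W:=\frac{X_{n+1}}{(\sum_{i\le n}X_i^2)^{1/2}},
\]
and $W$ is independent of the direction of $(X_1,\ldots,X_n)$. For a positive
mean, the likelihood ratio of this direction is increasing in $U_n$. So a
hysteresis sequence built from the $p$-values of the $t$-test is uniformly most
powerful among the scale invariant sequences satisfying \eqref{constr}.

\section{Auxiliary results and proofs}

To prove a uniform limit statement we argue along an arbitrary sequence of
admissible data, and inequalities are meant to hold eventually along it. The
constants $C$ and those implied by $O(\cdot)$ depend only on $\alpha$ and $B$.
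We put
\[
 c:=z\sqrt n,\qquad q:=\frac{\phi(z)}{\sqrt n},\qquad
 \Lambda_m(x):=\mathrm e^{\theta x-m\kappa},
\]
so that $\Lambda_m(S_m)$ is the likelihood ratio of $m$ observations.

We use two classical inequalities, see \cite{Petrov}. One is
$\E|\xi_1+\dots+\xi_m|^3\le Cm^{3/2}\E|\xi_1|^3$ for centred i.i.d.\ $\xi_i$.
The other is the Berry--Esseen bound
$|\Fb_m(x)-1+\Phi(x/\sqrt m)|\le C/\sqrt m$. The latter gives
\begin{equation}\label{BE1}
 \P(S_m\in I)\le C\,\frac{1+|I|}{\sqrt m}
\end{equation}
for every interval $I$ of length $|I|$. As $x\phi(x)$ is bounded, it also gives
\begin{equation}\label{BE2}
 \Fb_m(c+y)=\alpha-qy+O\Big(\frac1{\sqrt n}+\frac{|m-n|+y^2}n\Big)
 \qquad\Big(y\in\R,\ \frac n2\le m\le2n\Big).
\end{equation}

The event $\{S_m>x\}$ is contained in $\{p_m\le\Fb_m(x)\}$ and has the same
probability, so
\begin{equation}\label{pS}
 \{S_m>x\}=\{p_m\le\Fb_m(x)\}\quad\text{almost surely.}
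\end{equation}
Hence $\P(\psi_m^*=1,\,S_m>x)=\alpha\wedge\Fb_m(x)$. For a given sequence
$\psi$ put
\[
 \Delta_m(y):=\alpha\wedge\Fb_m(c+y)-\P(\psi_m=1,\,S_m>c+y).
\]
This is nonnegative if $\psi_m$ has level $\alpha$, and Fubini's theorem yields
\begin{equation}\label{loss}
 \beta_m-\Q(\psi_m=1)
 =\Lambda_m(c)\int_\R\Delta_m(y)\,\theta\mathrm e^{\theta y}\dd y .
\end{equation}

We first convert losses of power into numbers of observations. We then bound
\eqref{loss} from below for arbitrary sequences, and from above for hysteresis
sequences. Both bounds involve a number $w>0$ with
\begin{equation}\label{lim}
 w\to\infty,\qquad\theta w\to0,\qquad w^2/n\to0 .
\end{equation}

\subsection{The power lost with $d$ observations}

\begin{lem}\label{Lgain}
If $d\in\N$ satisfies $d\to\infty$, $\theta^2d\to0$ and $d/n\to0$, then
\[
 \beta_n-\beta_{n-d}\sim\Lambda_n(c)\,\frac{\theta qd}2 .
\]
\end{lem}

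\begin{proof}
Let $j:=n-d$, and choose $c_m$ with $\P(S_m>c_m)\le\alpha\le\P(S_m\ge c_m)$.
Then $c_m=z\sqrt m+O(1)$ for large $m$, so $c_n-c_j=o(\sqrt d)$ and
$\Lambda_n(c_n)\sim\Lambda_n(c)$. The variables $U:=S_j-c_j$ and
$W:=S_n-S_j-c_n+c_j$ are independent. As $\psi_n^*$ and $\psi_j^*$ have the
same size,
\begin{align*}
 \beta_n-\beta_j&=\E(\psi_n^*-\psi_j^*)\big(\Lambda_n(S_n)-\Lambda_n(c_n)\big)\\
 &=\Lambda_n(c_n)\,\E\,|\psi_n^*-\psi_j^*|\,|\mathrm e^{\theta(U+W)}-1| .
\end{align*}
Almost surely, the two tests differ if $U(U+W)<0$ and agree if $U(U+W)>0$. So
the last expectation lies between the two versions of $\E\,T(W)$, where
\[
 T(v):=\E\,|\mathrm e^{\theta(U+v)}-1|\,\one\{U\text{ lies between $0$ and $-v$}\}
\]
with the endpoints excluded or included. What follows holds for both versions.

Fix $A\ge1$. By \eqref{BE2}, $\P(U\in I)=q|I|+o(q\sqrt d)$ uniformly over
intervals $I\subset[-A\sqrt d,A\sqrt d]$. Using $\theta\sqrt d\to0$ and
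integrating the tail probabilities of $|U+v|$, we obtain
\[
 T(v)=\theta q\big(v^2/2+o(d)\big)\qquad\text{uniformly for }|v|\le A\sqrt d .
\]
For $|v|>A\sqrt d$, \eqref{BE1} gives
$T(v)\le C\theta q\,v^2(1+\mathrm e^{\theta v})$. We claim that
\begin{equation}\label{UI}
 \E\,|W|^3(1+\mathrm e^{\theta W})=O(d^{3/2}).
\end{equation}
Since $\E W^2\sim d$, it then follows that
$\E\,T(W)=\theta qd\,(\frac12+o(1)+O(1/A))$, and the lemma follows by letting
$A\to\infty$.

To prove \eqref{UI}, note that $\theta\to0$. The inequalities
$0\le\mathrm e^u-1-u\le u^2(1+\mathrm e^u)$ and
$|\mathrm e^u-1|\le|u|(1+\mathrm e^u)$, together with \eqref{model}, give
\[
 1\le\mathrm e^\kappa\le1+\theta^2(1+\mathrm e^\kappa B^{2/3}),\qquad
 \int f\dd Q=\mathrm e^{-\kappa}\int f\,(\mathrm e^{\theta f}-1)\dd P=O(\theta).
\]
Thus $\kappa=O(\theta^2)$, and $\mathrm e^{\theta W}$ is $1+o(1)$ times the
likelihood ratio of $X_{j+1},\ldots,X_n$. Under both $\P$ and $\Q$, the
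variable $W$ is a sum of $d$ centred i.i.d.\ terms with bounded third absolute
moments plus a constant $o(\sqrt d)$. This proves \eqref{UI}.
\end{proof}

\subsection{The main lemma}

The next lemma says that a sequence of tests must either switch often or
often err near the critical value.

\begin{lem}\label{Lmain}
Assume \eqref{lim}, $k/w^2\to0$ and $\ell/w^2\to\infty$. For every sequence
$\psi$ of tests of level $\alpha$ there is an $m\in\{n,\ldots,n+\ell\}$ with
$m-n=o(w\sqrt n)$ and
\begin{equation}\label{main}
 \int_{-w}^w\Delta_m(y)\dd y+\frac{4w^3}{3k}\,\P(\psi_m<\psi_{m+k})
 \ \ge\ \Big(\frac12-o(1)\Big)qw^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $J:=\lfloor(\ell\wedge w^{3/2}n^{1/4})/k\rfloor$. Then
\[
 Jk/w^2\to\infty,\qquad Jk=o(w\sqrt n)=o(n).
\]
We consider only $m\in\{n,n+k,\ldots,n+Jk\}$, and let $\mu$ be the maximum of
the left side of \eqref{main} over these $m$. Put
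\[
 M_m(y):=\alpha\wedge\Fb_m(c+y),\qquad
 \Gamma_m(y):=\P(\psi_m=1,\,S_m>c+y)=M_m(y)-\Delta_m(y).
\]
Since $S_{m+k}-S_m$ is independent of $(\psi_m,S_m)$,
\[
 \Gamma_{m+k}(y)\le\E\,\Gamma_m(y-S_k)+\P(\psi_m<\psi_{m+k}).
\]
We integrate this against
\[
 K(y):=\frac{(w^2-y^2)_+}k,\qquad\text{for which}\quad\int K=\frac{4w^3}{3k}.
\]
With $\gamma(y):=\E K(y+S_k)-K(y)$, the result is
\begin{equation}\label{step}
 \int K\,(\Gamma_{m+k}-\Gamma_m)\le\int\gamma M_m-\int\gamma\Delta_m
 +\frac{4w^3}{3k}\,\P(\psi_m<\psi_{m+k}).
\end{equation}

For $|y|\le w$ we have $\E K(y+S_k)\ge(w^2-y^2-k)/k=K(y)-1$, and for $|y|>w$
we have $\gamma(y)\ge0$. Thus
\begin{equation}\label{gam}
 \gamma\ge-\one_{[-w,w]} .
\end{equation}
As $\Delta_m\ge0$, the last two terms in \eqref{step} add up to at most $\mu$.

Next we bound $\int\gamma M_m$. We have $\int\gamma=0$ and
$\int y^2\gamma(y)\dd y=k\int K=4w^3/3$, so \eqref{gam} implies
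\[
 \int|\gamma|\le4w,\qquad\int y^2|\gamma(y)|\dd y\le\frac83w^3 .
\]
The function $\Psi(s):=\int K(y)(y-s)_+\dd y$ satisfies
$\Psi''(s)=K(s)\ge(w^2-w|s|)/k$. Hence, by Taylor's formula,
\[
 \int y_+\gamma(y)\dd y=\E\Psi(S_k)-\Psi(0)
 \ge\frac{w^2}2-\frac w{6k}\E|S_k|^3\ge\frac{w^2}2-Cw\sqrt k .
\]
By \eqref{BE2},
\begin{equation}\label{Mm}
 M_m(y)=\alpha-qy_++O\Big(\frac1{\sqrt n}+\frac{Jk+y^2}n\Big).
\end{equation}
Therefore, uniformly in $m$,
\[
 \int\gamma M_m\le-\frac{qw^2}2
 +Cq\Big(w\sqrt k+w+\frac{wJk+w^3}{\sqrt n}\Big)
 =-\Big(\frac12-o(1)\Big)qw^2 .
\]

Let $N:=n+Jk$. Summing \eqref{step} over $m=n,n+k,\ldots,N-k$ gives
\[
 \int K\,(\Gamma_N-\Gamma_n)\le J\mu-J\Big(\frac12-o(1)\Big)qw^2 .
\]
On the other hand, $\Gamma_N-\Gamma_n\ge M_N-M_n-\Delta_N$, and
$M_N-M_n=o(qw)$ uniformly on $[-w,w]$ by \eqref{Mm}. Since $K\le w^2/k$,
\[
 \int K\,(\Gamma_N-\Gamma_n)\ge-\frac{w^2}k\big(\mu+o(qw^2)\big).
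\]
As $w^2/k=o(J)$, the last two displays yield $\mu\ge(\frac12-o(1))qw^2$.
\end{proof}

\subsection{The power of hysteresis sequences}

The following estimate takes the place of a local limit theorem. Thanks to it,
lattice and non-lattice laws need not be distinguished.

\begin{lem}\label{Lvar}
Let $Z:=\Fb_m(x-Y_1)$ and $t:=\E Z=\Fb_{m+1}(x)$. Then
$\E|Z-t|^3\le Cm^{-3/2}$ and, uniformly in $x\in\R$,
\[
 \sqrt{m\,\E(Z-t)^2}\le\phi(z)+|z|\,|t-\alpha|+o(1)\qquad(m\to\infty).
\]
\end{lem}

\begin{proof}
Let $g(u):=\sqrt{m+1}\,(\Fb_m(x-u)-t)$. Then $\E g(Y_1)=0$, and by \eqref{BE1}
\[
 |g(u)|\le\sqrt{m+1}\;\E\,|\Fb_m(x-u)-\Fb_m(x-Y_1)|\le C(1+|u|).
\]
This proves the first claim. For the second, let $v:=(\E g(Y_1)^2)^{1/2}$. We
may assume $v\ge\phi(z)$. Then
\[
 R:=\frac1{v\sqrt{m+1}}\sum_{i=1}^{m+1}g(Y_i)
\]
has variance one and is asymptotically standard normal by Lyapunov's theorem.
Hence $\E(R-z)_+\to\phi(z)-z\alpha$. By symmetry,
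\[
 \E R\,\one\{S_{m+1}>x\}=\frac{\sqrt{m+1}}v\,\E\,g(Y_1)Z=v .
\]
Thus $v\le zt+\E(R-z)_+=\phi(z)+z(t-\alpha)+o(1)$.
\end{proof}

\begin{lem}\label{Lup}
Assume \eqref{lim} and $0\le s=o(qw)$, and let
$n_0:=n-\lceil w^{1/2}n^{3/4}\rceil$. Let $\hp$ be the sequence from
Theorem~\ref{T3}, where uniformly for $n_0\le m\le n$
\[
 \alpha_m\ge\alpha-s,\qquad\epsilon_m\ge(1-o(1))\frac q{4w}.
\]
Then
\[
 \beta_n-\Q(\hp_n=1)\le(1+o(1))\,\Lambda_n(c)\Big(s+\frac{\theta qw^2}6\Big).
\]
\end{lem}

\begin{proof}
Note that $n_0/n\to1$. Fix $\eta\in{]0,1[}$, put $w':=(1+\eta)w$,
$\omega:=qw'$, $\alpha':=\alpha-s$, and
\[
 H(t):=t\wedge\alpha'-\frac{(\omega-|t-\alpha'|)_+^2}{4\omega}.
\]
Then $\omega\to0$ and $n\omega\to\infty$. The function $H$ is continuously
differentiable, with $H''=-1/(2\omega)$ in the band $|t-\alpha'|<\omega$ and
$H''=0$ for $|t-\alpha'|>\omega$. We first show that
\begin{equation}\label{sub}
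 G_n\ge H\circ\Fb_n .
\end{equation}

Let $n_0\le m<n$ and $x\in\R$, and take $Z$ and $t$ as in Lemma~\ref{Lvar}. By
Taylor's formula,
\[
 H(t)-\E H(Z)\le\frac1{4\omega}\,
 \E(Z-t)^2\one\{\text{the segment from $t$ to $Z$ meets the band}\}.
\]
If $|t-\alpha'|\le\sqrt\omega$, the expectation on the right is at most
$(1+o(1))q^2$ by Lemma~\ref{Lvar}. Otherwise the segment meets the band only if
$|Z-t|\ge\sqrt\omega/2$, and the expectation is at most
$2\,\E|Z-t|^3/\sqrt\omega=o(1/n)$. So, uniformly in $m$ and $x$,
\[
 H(t)-\E H(Z)\le\frac{1+o(1)}{1+\eta}\cdot\frac q{4w}\le\epsilon_m-\sigma,
 \qquad\sigma:=\frac{\eta q}{12w}.
\]
Let $r_m:=\sup_x\big(H(\Fb_m(x))-G_m(x)\big)_+\le1$. In the recursion
\eqref{rec} for $G_{m+1}(x)$, the first two terms are at least $H(t)$. The
third is at least $\E H(Z)-r_m+\epsilon_m\ge H(t)-r_m+\sigma$. Hence
\[
 r_{m+1}\le(r_m-\sigma)_+ .
\]
Since $(n-n_0)\sigma\ge\eta\phi(z)(n/w^2)^{1/4}/12\to\infty$, we get $r_n=0$,
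which is \eqref{sub}.

By \eqref{sub}, the function $\Delta_n$ belonging to $\hp$ satisfies
\[
 \Delta_n(y)\le s\,\one\{\Fb_n(c+y)>\alpha'\}
 +\frac{(\omega-|\Fb_n(c+y)-\alpha'|)_+^2}{4\omega}.
\]
By \eqref{BE2}, $\Fb_n(c+y)-\alpha'=-qy+o(qw)$ uniformly for $|y|\le2w'$. As
$\Fb_n$ is monotone, the first term on the right vanishes for $y\ge2w'$ and
the second for $|y|\ge2w'$. For $|y|\le2w'$, the second term equals
$q(w'-|y|)_+^2/(4w')+o(qw)$. Therefore
\[
 \int\Delta_n(y)\,\theta\mathrm e^{\theta y}\dd y
 \le\mathrm e^{2\theta w'}\Big(s+\frac{\theta qw'^2}6+o(\theta qw^2)\Big).
\]
Now use \eqref{loss} and let $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{P1}

Let $w:=\sqrt D$, so that $4w^3/(3k)=1/\theta$. If $k\theta^2\to0$, then
$\theta\to0$, $w\to\infty$, $\theta w=(3k\theta^2/4)^{1/3}\to0$, and
$k/w^2=4\theta w/3\to0$. Together with $n/D\to\infty$, this gives \eqref{lim}.
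Fix $\eta\in{]0,1[}$.

(a) Let $\hp$ be the sequence from Theorem~\ref{T3} for
\begin{equation}\label{choice}
 \epsilon_m:=\frac{\phi(z)}{4w\sqrt m},\qquad
 \alpha_m:=(\alpha-k\epsilon_m)_+\qquad(m\in\N).
\end{equation}
Let $m_1$ be the first index with $k\epsilon_{m_1}\le\alpha$. As $(\epsilon_m)$
is decreasing,
\[
 \alpha_{m,k}\le\alpha_m+\epsilon_m+\dots+\epsilon_{m+k-1}\le\alpha
 \qquad(m\ge m_1).
\]
For $m<m_1$ we have $\hp_m=0$ almost surely, and hence
$\alpha_{m,k}\le\alpha_{m_1,k}\le\alpha$. So $\hp$ is $k$-immune.

Lemma~\ref{Lup} applies with
$s:=k\epsilon_{n_0}\sim kq/(4w)=\theta qw^2/3=o(qw)$ and gives
\[
 \beta_n-\Q(\hp_n=1)\le(1+o(1))\,\Lambda_n(c)\,\frac{\theta qD}2 .
\]
By Lemma~\ref{Lgain}, this is eventually less than $\beta_n-\beta_{n-d}$ for
$d:=\lceil(1+\eta)D\rceil$. Hence $d_n(\hp)\le d$.

(b) Let $\psi$ be $k$-immune, take $m$ from Lemma~\ref{Lmain}, and put
$e:=\P(\psi_m<\psi_{m+k})$. Immunity implies $\P(\psi_m=1)+e\le\alpha$. By
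\eqref{BE2}, $\Fb_m(c-w)=\alpha+qw+o(qw)\ge\alpha$. Therefore
$\Delta_m(y)\ge e$ for all $y\le-w$, and \eqref{loss} and \eqref{main} yield
\begin{align}
 \beta_m-\Q(\psi_m=1)
 &\ge\Lambda_m(c)\,\mathrm e^{-\theta w}
   \Big(e+\theta\int_{-w}^w\Delta_m(y)\dd y\Big)\nonumber\\
 &\ge(1-o(1))\,\Lambda_m(c)\,\frac{\theta qD}2 .\label{low}
\end{align}
Since $m-n=o(w\sqrt n)$, we have $m/n\to1$ and
$\Lambda_m(z\sqrt m)\sim\Lambda_m(c)$. Apply Lemma~\ref{Lgain} with $m$ in place
of $n$ and $d:=\lfloor(1-\eta)D\rfloor$. It shows that eventually
$\Q(\psi_m=1)<\beta_{m-d}$. As $(\beta_j)$ is nondecreasing, $d_m(\psi)>d$.
\qed

\subsection{Proof of Theorem \ref{T2}}\label{P2}

Let $w:=\sqrt{2\pi}\,\lambda/4$. Then $D=w^2/3$, condition \eqref{lim} holds in
both parts, and
\[
 \epsilon_m:=\frac{\phi(z)}{4w\sqrt m}=\frac{\alpha\,h(\alpha)}{\lambda\sqrt m}.
\]

(a) Use Theorem~\ref{T3} with these $\epsilon_m$ and with $\alpha_m:=\alpha$.
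Letting $x\to-\infty$ in \eqref{rec} shows inductively that every $\hp_m$ has
size $\alpha$. Further $\alpha_{m,k}\le\alpha+k\epsilon_m$, so \eqref{damp}
holds. Lemma~\ref{Lup} with $s=0$ bounds the loss of power by
$(1+o(1))\Lambda_n(c)\theta qD/2$, and we conclude as in
Subsection~\ref{P1}.

(b) Take $m$ from Lemma~\ref{Lmain}. By \eqref{damp},
\[
 \P(\psi_m<\psi_{m+k})\le\alpha\rho_{m,k}\le\frac{kq}{4w}.
\]
So \eqref{main} gives $\int_{-w}^w\Delta_m\ge(\frac12-\frac13-o(1))qw^2$. With
\eqref{loss} we again obtain the lower bound \eqref{low} for
$\beta_m-\Q(\psi_m=1)$, and we conclude as before. \qed

\subsection{Proof of Theorem \ref{T3}}\label{P3}

This proof uses none of the preceding lemmas. Let $a_1:=b_1:=\alpha_1$. Given
$\hp_n$, put
\begin{align*}
 u(t)&:=\P(\hp_n=0,\ p_{n+1}\le t),\\
 a&:=\max\{t\in[0,\alpha_{n+1}]:u(t)\le\epsilon_n\},\\
 v(t)&:=a+\P(\hp_n=1,\ a<p_{n+1}\le t),\\
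 b&:=\max\{t\in[a,1]:v(t)\le\alpha_{n+1}\}.
\end{align*}
The maxima exist because $u$ and $v$ are continuous, $u(0)=0$, and $v(a)=a$.
Define $\hp_{n+1}$ by \eqref{hyst} with $a_{n+1}:=a$ and $b_{n+1}:=b$. Then
$\P(\hp_{n+1}=1)=v(b)$ and $\P(\hp_n<\hp_{n+1})=u(a)$, so $\hp$ satisfies
\eqref{constr}.

For every $\psi$ satisfying \eqref{constr} and every $x$, we clearly have
\begin{multline}\label{three}
 \P(\psi_{n+1}=1,\,S_{n+1}>x)\\
 \le\min\big\{\alpha_{n+1},\ \Fb_{n+1}(x),\
 \P(\psi_n=1,\,S_{n+1}>x)+\epsilon_n\big\}.
\end{multline}
We check that equality holds for $\hp$. With $t:=\Fb_{n+1}(x)$, \eqref{pS}
shows that the left side is then $t$ for $t\le a$, and $v(t\wedge b)$ for
$t>a$. Let $t>a$. If $a=\alpha_{n+1}$ or $t>b$, then
$v(t\wedge b)=\alpha_{n+1}$. In the remaining case $u(a)=\epsilon_n$ and
\[
 v(t\wedge b)=v(t)=\epsilon_n+\P(\hp_n=1,\ p_{n+1}\le t).
\]
So the left side always equals one of the three terms on the right, and hence
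their minimum. As $Y_{n+1}$ is independent of $(\hp_n,S_n)$, this proves
\eqref{rec}.

Finally we show by induction that every $\psi$ satisfying \eqref{constr} has
\begin{equation}\label{dom}
 \P(\psi_n=1,\,S_n>x)\le\P(\hp_n=1,\,S_n>x)\qquad(x\in\R).
\end{equation}
For $n=1$ the right side is $\alpha_1\wedge\Fb_1(x)$, so \eqref{dom} holds.
Suppose that it holds for some $n$. By monotone limits it extends to closed
half-lines and to $\R$. Integrating over the sets $\{g>s\}$ with $s>0$ gives
\begin{equation}\label{domg}
 \E\,\psi_n\,g(S_n)\le\E\,\hp_n\,g(S_n)
 \qquad\text{for all nondecreasing }g\ge0 .
\end{equation}
The choice $g(y):=\P(y+Y_1>x)$ shows that the right side of \eqref{three} is no
larger for $\psi$ than for $\hp$. This gives \eqref{dom} for $n+1$. Hence
\eqref{domg} holds for all $n$, and the choice $g=\Lambda_n$ yields the claim
about power. \qed

\end{document}
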